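# Characterizing Graph Patterns with Examples Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is *characterizable* if finitely many positive and negative examples distinguish it from all inequivalent queries of its class. Every XML twig query is characterizable, and a conjunctive query is characterizable exactly when its core is suitably acyclic. We ask what replaces these results for recursive queries on graphs.

We show that no effective criterion exists for *graph patterns*, the conjunctive queries built from edges and reachability. Characterizability is undecidable already for patterns of a fixed arity, with one edge label and three reachability atoms, in which every cycle passes through an output variable. When characterizing examples exist, their size has no computable bound. The obstruction is topological: the patterns we construct are characterizable precisely when a given loop is contractible. We also give two decidable classifications, one for Boolean patterns over one edge label and one for conjunctive regular path queries with arbitrary regular languages of nonempty words.

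**1998 ACM Subject Classification** H.2.3 Query languages, F.4.1 Mathematical logic

**Keywords and phrases** Query characterization, Graph patterns, Regular path queries, Undecidability

## 1 Introduction

Examples explain a query completely when no inequivalent query agrees with them. Staworko and Wieczorek [20] asked which queries admit such a finite explanation. They proved that all twig queries do, and that polynomially small examples suffice for anchored ones. They proposed to study the question next for conjunctive queries and for regular path queries on graphs.

For conjunctive queries the answer is known. Ten Cate and Dalmau [6], building on [1, 10], showed that a conjunctive query is characterizable iff every cycle of its core passes through an output variable. For a fixed schema and arity, the examples can then be computed in polynomial time.

This paper treats graphs. Our main class consists of *graph patterns*, whose atoms are edges $x\to y$ and reachability conditions $x\Rightarrow y$. These are the child and descendant edges of twig queries, with the restriction to trees lifted. One might expect a criterion that combines the two known answers. We prove that there is none: characterizability of graph patterns is undecidable.

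The difficulty lies in the positive examples, which are trivial for conjunctive queries. By walking forward along edges and backward along paths, a pattern can say that two nodes are at most $n$ steps apart. Such a pattern imitates reachability on all small examples. When a query has three reachability atoms, a competing pattern can imitate all three at once, and the three positions span a cube. The competitor is harmless only if this cube can be folded into another part of the query. We arrange that a folding amounts to a disk bounded by a prescribed loop. Larger examples give finer subdivisions of the disk, so some finite set of examples suffices iff the loop is contractible.

We obtain the following results.

- Characterizability of graph patterns is undecidable, even for a fixed arity and under the acyclicity condition of [6] (Theorem 7.2). The size of the necessary examples has no computable bound (Corollary 7.3).
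- A Boolean pattern over one edge label is characterizable iff it is equivalent to a finite union of acyclic patterns and needs recursion only in components without two consecutive atoms. This is decidable (Theorem 4.3).
- Among all conjunctive regular path queries, the characterizable ones are those equivalent to a finite union of acyclic conjunctive queries. This is decidable too (Theorem 3.5).

**Related work.** Characterizability has also been studied for temporal queries, with and without ontologies [11, 15]. For graph queries, earlier work concerns fitting a *given* set of examples [2, 4, 13]. Products of examples enriched with paths, which we use, appear in [4, 13]. Our problem quantifies over all finite sets of examples.

Our treatment of negative examples adapts two standard tools, filtration [9] and sparse incomparability [8]. The chain in Section 6 is a variant of the device by which Miklau and Suciu [16] simulate disjunction in tree patterns. Contractibility of a loop made of three arcs is the source of undecidability for distributed tasks in [12, 14], and fundamental groups give undecidable problems about homomorphisms from grids in [7]. To our knowledge, neither has been connected to query characterization before.

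**Organization.** Section 2 fixes notation. Section 3 develops general tools and treats unrestricted regular path queries. Section 4 classifies Boolean patterns. Section 5 turns contractibility into a problem about cubes. Section 6 encodes that problem in patterns with an auxiliary relation, and Section 7 removes the relation and proves the main theorem. Section 8 lists open problems.

## 2 Basic notions

We fix finite sets of node labels and edge labels. All paths are directed and have positive length.

**Graphs.** A *graph* of arity $k$ has finitely many nodes, labeled directed edges, and a $k$-tuple of *distinguished* nodes. Each node carries a set of labels. Homomorphisms preserve labels, edges, and the distinguished tuple. A *source* is a node with no incoming edge, and a *sink* is a node with no outgoing edge.

**Queries.** A *conjunctive regular path query* (CRPQ) of arity $k$ has finitely many variables, each with a set of labels, and a tuple of $k$ different *output* variables. Its *atoms* have the form $x\xrightarrow{L}y$, where $L$ is a nonempty regular language of nonempty words over the edge labels. The query is *Boolean* if $k=0$.

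A *pattern* is a CRPQ in which every language is a letter $a$ (an *edge atom*) or $a^+$ (a *reachability atom*). With one edge label we write $x\to y$ and $x\Rightarrow y$. A *conjunctive query* (CQ) has edge atoms only, and we identify it with the corresponding graph. Graph terminology applies to queries, with atoms in place of edges. A query is *acyclic* if deleting its outputs leaves an undirected forest without loops or parallel edges. This is called c-acyclicity in [1, 6].

**Embeddings.** An *embedding* of $q$ in a graph $G$ maps variables to nodes, preserves labels, and sends the outputs to the distinguished tuple. For every atom $x\xrightarrow{L}y$, the images of $x$ and $y$ must be joined by a *witnessing path* labeled by a word of $L$. If an embedding exists, $G$ *satisfies* $q$, or is a *model* of $q$.

An *expansion* of $q$ replaces each atom by a fresh path labeled by a word of its language. A graph satisfies $q$ iff some expansion maps homomorphically to it. For a pattern and a graph with at most $n$ nodes, paths of length at most $n$ suffice.

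**Containment and boundedness.** We write $q\subseteq p$ if all models of $q$ satisfy $p$, and $q\equiv p$ if containment holds both ways. The conjunction $q\wedge p$ identifies corresponding outputs. An embedding of a pattern $p$ in a pattern $q$ is defined as above, with edge atoms sent to edge atoms and reachability atoms sent to paths of atoms with the same letter. It implies $q\subseteq p$.

A query is *bounded* if it is equivalent to a finite union of CQs. Equivalently, witnessing paths of some fixed maximal length suffice in all its models. For finite unions of CRPQs, containment [5] and boundedness [3, Theorem 11] are decidable. These results cover node labels, which can be written as loops.

## 3 Characterizing queries with examples

This section gives tools for positive and negative examples and applies them to the class of all CRPQs.

An *example* is a graph marked positive or negative. A query is *consistent* with a set of examples if it is satisfied by the positive ones and by no negative one.

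▶ **Definition 3.1.** A query $q$ is *characterizable* in a class $\mathcal Q$ if it is consistent with some finite set of examples such that every query of $\mathcal Q$ of the same arity consistent with this set is equivalent to $q$.

The *product* $\Pi(M_1,\dots,M_r)$ of expansions of a pattern is the following pattern. Its variables are the tuples in $M_1\times\dots\times M_r$, and its $i$-th output is the tuple of $i$-th distinguished nodes. It has every label, edge atom, and reachability atom that holds in all coordinates.

▶ **Lemma 3.2.** *If $q\subseteq\Pi(M_1,\dots,M_r)$, then every pattern satisfied by $M_1,\dots,M_r$ contains $q$.*

**Proof.** The $r$ embeddings of such a pattern form an embedding in the product. ◀

▶ **Lemma 3.3.** *Let $q$ be equivalent to a finite union of acyclic patterns. Then $q$ has finitely many negative examples such that every CRPQ satisfied by none of them is contained in $q$.*

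**Proof.** In each pattern of the union, choose a root in every tree of non-output variables. We define a property $\varphi_x$ of nodes for each variable $x$. For the $i$-th output it says that the node is the $i$-th distinguished node. For any other $x$ it says that the node has the labels of $x$ and, for each atom between $x$ and a child or output $y$, is joined to a node with $\varphi_y$ as that atom requires.

The *type* of a node records its labels and the properties $\varphi_x$ it has. For every $x$ and every letter $a$, it also records whether there is an $a$-edge, and whether there is an $a$-path, to a node with $\varphi_x$, and likewise from such a node. The set of types occurring in a graph determines whether the graph satisfies $q$.

Let $G'$ be obtained from $G$ by merging nodes of equal type. We claim that types are unchanged. This is clear for labels and for the properties of outputs. Suppose $\varphi_x$ is unchanged, and the class of $v$ has an $a$-path to a class with $\varphi_x$. The first edge comes from an edge $v'\to v''$ of $G$, where $v'$ has the type of $v$. By induction on the length, $v''$ has $\varphi_x$ or has an $a$-path to a node with $\varphi_x$. So $v'$ has such a path, and hence so does $v$. Single edges and the reverse direction are treated in the same way, and merging destroys no edge or path. The claim follows by induction from the leaves.

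Thus every non-model of $q$ maps homomorphically to a non-model of bounded size. Take all non-models of that size or less as examples. ◀

Conversely, characterizability forces a form of acyclicity. We use the sparse incomparability lemma [8]: for every finite relational structure $A$ and all $d,g$, there is a finite structure $A'$ of girth greater than $g$ such that $A'$ maps homomorphically to $A$, and $A'$ and $A$ map to the same structures with at most $d$ elements.

▶ **Lemma 3.4.** *Let $q$ be a CRPQ characterizable among CRPQs, or a pattern characterizable among patterns. Then every model of $q$ satisfies some acyclic CQ contained in $q$.*

**Proof.** Let $A$ be the structure on the non-output variables with a unary relation $\{x\}$ for each variable and a separate binary relation $\{(x,y)\}$ for each atom between them. A graph $D$ gives a structure $\hat D$ of the same signature. The relation of an atom holds for the pairs of nodes satisfying it. The relation of $x$ holds for the nodes satisfying the labels of $x$ and its atoms with outputs.

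A structure $A'$ with a homomorphism to $A$ gives a query $q[A']$. Keep the outputs with their labels and mutual atoms. Give each element of $A'$ the labels of its image and the atoms between its image and the outputs. Turn each binary tuple into a copy of its atom. Then $q\subseteq q[A']$, and $q[A']$ is a pattern if $q$ is.

Let $d$ bound the number of nodes of the characterizing examples, and let $r>d^{|A|}$. Form $A_1$ on $A\times\{1,\dots,r\}$ by copying the unary relations and replacing each pair $(x,y)$ by all pairs $((x,i),(y,j))$ with $i<j$. A homomorphism from $A_1$ to a structure with at most $d$ elements agrees on two layers, and so gives a homomorphism from $A$. Apply sparse incomparability to $A_1$ to get $A_2$ of girth greater than $g$, and put $p=q[A_2]$. If an example $D$ satisfies $p$, then $A_2$, $A_1$, and $A$ map to $\hat D$, so $D$ satisfies $q$. Hence $p$ is consistent with the examples and $p\equiv q$.

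Let $M$ be an expansion of $q$ that maps to the given model. The expansion $M'$ of $p$ with the same words maps to $M$ and satisfies $q$. A path of $M'$ that avoids the distinguished nodes meets at most $r$ variables of $p$, because layers increase along it. The number of visits of a shortest witnessing path to a distinguished node is bounded in terms of an automaton for its language. So some embedding of $q$ uses a subgraph of $M'$ whose size is bounded independently of $g$. For large $g$ this subgraph is the required acyclic CQ. ◀

### 3.1 Unrestricted regular path queries

Suppose $q$ is characterizable among CRPQs. Restricting its languages to words of length at most $n$, for large $n$, preserves consistency with the examples. So $q$ is a finite union of CQs, and Lemma 3.4 lets us replace each of them by an acyclic one. Conversely, a finite union of acyclic CQs is characterized by its members as positive examples together with the negative examples of Lemma 3.3.

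To test this condition, first decide boundedness, and then find an equivalent union of CQs by containment tests. Remove redundant members and replace the others by their cores. By [19], each resulting core is a subquery of a member of every equivalent union. It therefore suffices to check that these cores are acyclic.

▶ **Theorem 3.5.** *A CRPQ is characterizable among CRPQs iff it is equivalent to a finite union of acyclic CQs. This is decidable.*

From now on there is one edge label, and characterizability is meant among patterns.

## 4 Characterizability of Boolean patterns

Patterns cannot truncate a language, so some recursive patterns are characterizable. Here we determine which Boolean ones are.

A pattern is *flat* if each variable is a source or a sink. For a flat pattern $F$, let $F_1$ and $F_2$ be the expansions in which all reachability atoms have length 1 and 2, respectively.

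▶ **Lemma 4.1.** *If $F$ is flat, then $F\subseteq\Pi(F_1,F_2)$.*

**Proof.** We embed the product in an arbitrary expansion of $F$. If $v$ is a variable of $F$, send $(u,v)$ to $v$. Otherwise $v$ is the midpoint of an atom $x\Rightarrow y$. On the path expanding this atom, send $(u,v)$ to the predecessor of $y$ if $u$ is a source, and to the successor of $x$ if not.

In an atom from $(u,v)$ to $(u',v')$, the node $u$ is a source and $u'$ is not. If $v'$ is a midpoint, the atom goes to the first edge of the corresponding path. If $v$ is a midpoint, it goes to the last edge. Otherwise $v$ and $v'$ are variables and the atom is clearly preserved. ◀

Two consecutive edges change the situation, because they let a pattern bound distances. Define
$$\rho(v,v')=\exists w\,(v\to w\wedge v'\Rightarrow w),\qquad \eta(v,v')=\exists w,w'\,(v\to w\to w'\wedge v'\Rightarrow w').$$
The pattern $\mathit{leash}_n(x,y)$ goes from $x$ to $y$ by $n$ steps of $\rho$, then $n$ steps of $\eta$, then $n$ steps of $\rho$, and finally one edge.

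▶ **Lemma 4.2.** *Let a path lead from $x$ to $y$ in a graph $G$.*

1. *If $G$ has at most $n$ nodes and the connected component of $x$ is not flat, then $\mathit{leash}_n(x,y)$ holds.*
2. *If $G$ is an oriented forest and $\mathit{leash}_n(x,y)$ holds, then the path has length at most $4n+1$.*

**Proof.** (1) We have $\rho(v,v)$ whenever $v$ has a successor. If $v\to w\to w'$, we have $\eta(v,v)$ and $\eta(v,w)$. So if a shortest path from $x$ to $y$ has length at least 2, we can wait at $x$, advance by $\eta$ to the predecessor of $y$, and wait there.

Now let $x\to y$. Let $T$ consist of the nodes reached from $x$ by repeatedly passing to a node that shares a successor with the current one. These moves are reversible $\rho$-steps, and at most $n-1$ are needed. If all nodes of $T$ were sources and all their successors were sinks, they would form a flat component. So some $v\in T$ starts a path of length 2 or has a predecessor $u$. In the first case $\eta(v,v)$ holds. In the second, $\rho(v,u)$, $\eta(u,u)$, and $\eta(u,v)$ hold. Either way we can go to $v$, spend the $\eta$-steps, return to $x$, and take the edge to $y$.

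(2) Assign to each node of the component the position of the nearest node on the path. An edge increases this position by at most one, and following a path backward never increases it. The leash has $4n+1$ edge atoms and follows all its reachability atoms backward. ◀

Write a Boolean pattern as $q=q_{\rm flat}\wedge q_{\rm tall}$, where $q_{\rm flat}$ consists of its flat connected components and $q_{\rm tall}$ of the others.

▶ **Theorem 4.3.** *A Boolean pattern $q$ is characterizable iff $q$ is equivalent to a finite union of acyclic patterns and $q_{\rm tall}$ is bounded. This is decidable.*

**Proof.** Let $q$ have $m$ variables. Take an acyclic CQ in which $q$ embeds, and delete everything the embedding does not use. Keep the images of variables and the nodes of degree at least 3. All leaves are images, so at most $2m$ nodes are kept, and they are joined by directed segments. Turn segments of length 1 into edge atoms and longer ones into reachability atoms. Then $q$ embeds in the resulting pattern. Hence the first condition is equivalent to the conclusion of Lemma 3.4. It is also equivalent to containment of $q$ in the union of all acyclic patterns with at most $2m$ variables in which $q$ embeds. So the first condition is necessary, and both conditions are decidable.

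Suppose $q$ is characterized by examples with at most $n$ nodes. Add $\mathit{leash}_n(x,y)$ for each atom $x\Rightarrow y$ of $q_{\rm tall}$. By Lemma 4.2(1), the result is consistent with the examples, hence equivalent to $q$. By Lemmas 3.4 and 4.2(2), $q_{\rm tall}$ embeds in every model of $q$ with paths of length at most $4n+1$. Put $F=q_{\rm flat}$, and apply this to the disjoint union of $F_1$ and any model of $q_{\rm tall}$. No component of $q_{\rm tall}$ embeds in $F_1$, so $q_{\rm tall}$ is bounded.

Conversely, assume both conditions, and let $q_{\rm tall}$ be equivalent to the union of CQs $T_1,\dots,T_r$. Take the disjoint unions $F_i\uplus T_j$ as positive examples, and the negative examples of Lemma 3.3. Each component of a consistent pattern embeds in all $T_j$, or else in both $F_1$ and $F_2$. It contains $q$ in either case, in the second by Lemmas 3.2 and 4.1. ◀

For instance, the twig $r/a/\!/b$ is characterizable among twigs [20], but as a Boolean pattern it is not characterizable among patterns.

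## 5 Loops and fillings

We now prepare the undecidable problem used in the reduction.

For a finite poset $X$, its *order complex* $K(X)$ is the space of probability distributions on $X$ whose support is a chain. A *loop instance* is a poset $X$ with subsets $Y_1,Y_2,Y_3$ such that the spaces $K(Y_i)$ are three arcs forming a circle, any two meeting exactly in one common endpoint. The instance is *contractible* if this circle is null-homotopic in $K(X)$. Put $Y=Y_1\cup Y_2\cup Y_3$.

▶ **Lemma 5.1.** *There is a finite poset $X_0$ such that contractibility is undecidable for loop instances in which $X\setminus Y=X_0$ and the comparability graph of $Y$ is a cycle.*

**Proof.** By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem. It is the fundamental group of a finite simplicial complex (see [18] for both facts). So it is undecidable whether a closed edge path of length $r\ge3$ in this complex is null-homotopic.

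Let $X_0$ be the poset of nonempty simplices of the complex, ordered by inclusion. Let $Y$ be the poset of vertices and edges of an $r$-cycle, cut at three vertices into arcs $Y_1,Y_2,Y_3$. The edge path gives a monotone map $\pi:Y\to X_0$. Order $X=X_0\uplus Y$ by adding $y<x$ whenever $\pi(y)\le x$.

Extend $\pi$ by the identity on $X_0$. It is then a monotone retraction with $\pi(z)\ge z$ for all $z$. Pointwise comparable monotone maps are homotopic on order complexes [17], so $\pi$ is a homotopy equivalence. It sends the circle to the given edge path. ◀

For $N\ge1$, order the cube $Q_N=\{0,\dots,N\}^3$ coordinatewise, and write $\mathbf 0=(0,0,0)$ and $\mathbf 1=(1,1,1)$. Let $\hat X$ be $X$ with a new least element $\bot$ and a new greatest element $\top$. Put $\hat Y_i=Y_i\cup\{\bot,\top\}$.

▶ **Definition 5.2.** A *filling of size $N$* is a map $f:Q_N\to\hat X$ such that

- (F1) $f$ is monotone;
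- (F2) $f(\mathbf 0)=\bot$, and $f(x)=\top$ if some $x_i=N$;
- (F3) $f(x)\in\hat Y_i$ if $x_i=0$;
- (F4) if $f(x)=\bot$, then $f(x+\mathbf 1)\ne\top$.

Intuitively, (F4) forces a surface with values in $X$ to separate $\bot$ from $\top$, and (F3) pins its boundary to the loop.

▶ **Lemma 5.3.** *A loop instance is contractible iff it has a filling.*

**Proof.** Let $\Delta=\{u\in\mathbb R_{\ge0}^3: u_1+u_2+u_3=1\}$. Since arcs are contractible, the instance is contractible iff some continuous $\phi:\Delta\to K(X)$ maps each side $u_i=0$ into $K(Y_i)$.

Suppose $\phi$ exists. By uniform continuity, choose $n\ge1$ so that moving $u$ by at most $2/n$ in each coordinate changes every probability in $\phi(u)$ by less than $1/|X|$. Write $|x|=x_1+x_2+x_3$. For $y\in\mathbb N^3$ with $|y|=n$, choose $v(y)\in X$ of probability at least $1/|X|$ in $\phi(y/n)$. Put $N=n+3$ and
$$f(x)=\begin{cases}\bot&\text{if }|x|<n,\\ \max\{v(y):y\le x,\ |y|=n\}&\text{if }n\le|x|\le n+2,\\ \top&\text{if }|x|>n+2.\end{cases}$$
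In the middle case, the points $y$ differ by at most 2 in each coordinate. So all the $v(y)$ lie in the support of a single $\phi(y/n)$. This support is a chain, and the maximum exists. If $x_i=0$, then all these $y$ have $y_i=0$, which gives (F3). The other conditions are immediate.

Now let $f$ be a filling. For real $y\in[0,N]^3$, let $P_y$ be the distribution of $f(\lfloor y+\theta\mathbf 1\rfloor)$, with $\theta$ uniform in $[0,1)$. It depends continuously on $y$. The rounded points form a chain between $\lfloor y\rfloor$ and $\lfloor y\rfloor+\mathbf 1$. By (F1), (F2), and (F4), the support of $P_y$ is a chain that does not contain both $\bot$ and $\top$. So the continuous monotone function $g(y)=P_y(\top)-P_y(\bot)$ satisfies $P_y(X)=1-|g(y)|$.

For $u\in\Delta$ put $\bar u=Nu/\max_i u_i$. The function $t\mapsto g(t\bar u)+2t-1$ increases strictly from $-2$ to $2$ on $[0,1]$. Its unique zero $t(u)$ lies in $(0,1)$ and depends continuously on $u$. At $y=t(u)\bar u$ we have $|g(y)|<1$, so $P_y(X)>0$. Let $\phi(u)$ be $P_y$ conditioned on $X$. This is a continuous map to $K(X)$. If $u_i=0$, all rounded points have $i$-th coordinate 0, so $\phi(u)\in K(Y_i)$ by (F3). ◀

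## 6 Encoding fillings in patterns

This section constructs a pattern $q_0$ from an instance of Lemma 5.1. For clarity we temporarily allow *links* $v\leadsto v'$. They form a second edge relation that has no reachability atoms. Embeddings and products treat links like edges, while paths, sources, and sinks ignore them.

### 6.1 The pattern

The pattern $q_0$ is the disjoint union of a fixed *chain* and a *ground part* without reachability atoms. Its node labels are $\mathit{end}$, $\lambda_1,\dots,\lambda_4$, and $\mu_1,\dots,\mu_4$.

**The chain** has five *zones*, linked by $s_0\leadsto s_1\leadsto s_2\leadsto s_3\leadsto s_4$:
$$\begin{array}{ll}
Z_0:& s_0\to t_0,\\
Z_i\ (i=1,2,3):& d_i\leftarrow s_i\Rightarrow t_i\leftarrow e_i,\\
Z_4:& d_4\leftarrow s_4\to\bullet\to t_4\leftarrow e_4.
\end{array}$$
Every $t_i$ has the label $\mathit{end}$. For $i\ge1$, the node $d_i$ has $\lambda_i$ and $e_i$ has $\mu_i$, while $t_i$ has all $\lambda_j$ and $s_i$ has all $\mu_j$ with $j\ne i$. Thus no label occurs twice in a zone.

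In an expansion, the *length* of a zone is the length of its path from $s_i$ to $t_i$. The zone is *short* if its length is 1, and *long* otherwise. The nodes of this path have *positions* $0,1,2,\dots$

**The ground part** consists of copies $Z_0'$ and $Z_4'$ of $Z_0$ and $Z_4$, twelve decoys, and a graph $H$.

For distinct $i,j\in\{1,\dots,4\}$, the *decoy* $D_{ij}$ has edges $s\to d\leftarrow e\to t$ and a fresh path of length 3 from $s$ to $t$. The node $d$ has all four $\lambda$-labels and $e$ has all four $\mu$-labels. The node $t$ has $\mathit{end}$ and all $\lambda$-labels except $\lambda_i$. The node $s$ has all $\mu$-labels except $\mu_j$.

Put $\hat Y_4=\hat X$. Let $\kappa(\bot)=0$, $\kappa(\top)=2$, and $\kappa(\tau)=1$ for $\tau\in X$. The graph $H$ has nodes $A_\tau,B_\tau$ for $\tau\in\hat X$, nodes $C_0,C_1,C_2$, and nodes $L_j,U_j$ for $1\le j\le4$. The node $L_j$ has $\lambda_j$, the node $U_j$ has $\mu_j$, and $C_2$ has $\mathit{end}$. The edges are:

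- (H1) $A_\tau\to B_\tau\to C_{\kappa(\tau)}$;
- (H2) a fresh path of length 2 from $A_\sigma$ to $B_\tau$ for $\sigma<\tau$, and from $B_\sigma$ to $C_m$ for $\kappa(\sigma)<m$;
- (H3) $A_\sigma\to C_m$, except when $\sigma=\top$ and $m=0$;
- (H4) $A_\tau\to L_j$ for $\tau\in\hat Y_j$;
- (H5) $U_j\to C_2$, $U_4\to C_m$, and $U_j\to L_i$, for all $i,j,m$.

There are links from $s_0'$ to $A_\bot$ and to the node $s$ of every decoy. There are also links from the node $s$ of every decoy to $s_4'$ and to the node $s$ of every decoy, itself included.

**Outputs.** Fix $y_0\in Y$. The outputs are all nodes of the ground part, except the midpoints in (H2) and the nodes $A_\tau,B_\tau$ with $\tau\in Y\setminus\{y_0\}$. Their number depends only on $X_0$.

The pattern $q_0$ is acyclic, with links counted as edges. Indeed, the chain is a tree. Among the non-outputs of $H$, contracting the edges $A_\tau\to B_\tau$ leaves a subdivision of the comparability graph of $Y\setminus\{y_0\}$, which is a path, together with some leaves and isolated nodes.

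### 6.2 From examples to fillings

For $j\le3$, let $Q^-_j$ and $Q^+_j$ be the faces $x_j=0$ and $x_j=N$ of $Q_N$. Put $Q_4^-=Q_4^+=Q_N$. The competing pattern $p_N$ places no condition on the outputs. It has variables $a(x),b(x),c(x)$ for $x\in Q_N$, a variable $z$, variables $z',z''$ labeled $\mathit{end}$, and variables $l_j,u_j$ labeled $\lambda_j,\mu_j$, respectively. Its atoms are
$$\begin{array}{ll}
z\to z',\quad z\leadsto a(\mathbf 0),&\\
a(x)\to b(x)\to c(x),\quad b(x)\Rightarrow z''&\text{for all }x,\\
a(x)\Rightarrow b(y)&\text{for }x\le y,\\
a(x+\mathbf 1)\Rightarrow c(x)&\text{for }x,\,x+\mathbf 1\in Q_N,\\
a(x)\Rightarrow l_j&\text{for }x\in Q_j^-,\\
u_j\Rightarrow c(x)&\text{for }x\in Q_j^+.
\end{array}$$

▶ **Lemma 6.1.** *Every expansion of $q_0$ whose zones have length at most $N+2$ satisfies $p_N$.*

**Proof.** Let $Z_i$ be the first long zone, and let $\ell$ be its length. Then $i\ge1$. Send $z,z'$ to $s_{i-1},t_{i-1}$. Put $n(x)=\min(x_i,\ell-2)$ if $i\le3$, and $n(x)=0$ if $i=4$. Send $a(x),b(x),c(x)$ to positions $n(x),n(x)+1,n(x)+2$ of $Z_i$. Send $z'',l_j,u_j$ to the nodes of $Z_i$ with their labels.

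The function $n$ is monotone, with $n(\mathbf 0)=0$ and $n(x+\mathbf 1)\le n(x)+1$. Moreover, $a(x)$ goes to $s_i$ on $Q_i^-$, and $c(x)$ goes to $t_i$ on $Q_i^+$. Hence all atoms hold. ◀

▶ **Lemma 6.2.** *If $p_N$ embeds in the expansion of $q_0$ in which $Z_1,Z_2,Z_3$ have length $N+3$, then there is a filling of size $N$.*

**Proof.** We identify variables with their images. The node $z$ has an outgoing link and a successor labeled $\mathit{end}$, so it is $s_0$ or $s_0'$. The variables other than $z,z'$ and the outputs are connected without links. They therefore all lie in $Z_1$, all in one decoy, or all in $H$.

In $Z_1$, each path $a(x)\to b(x)\to c(x)$ lies on the path from $s_1$ to $t_1$. The node $a(\mathbf 0)$ has position 0, and $a(x+\mathbf 1)$ is at most one step beyond $a(x)$. So $c(N\mathbf 1)$ has position at most $N+2$. But it is reachable from $u_1=e_1$, so it is $t_1$, at position $N+3$. This is a contradiction.

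In $D_{ij}$, take $x\in Q_i^-\cap Q_j^+$, which exists since $i\ne j$. We have $l_i=d$ and $u_j=e$, so $a(x)\in\{s,e\}$ and $c(x)\in\{d,t\}$. No path of length 2 joins these sets.

So the variables lie in $H$, and $a(\mathbf 0)=A_\bot$. Every $a(x)$ reaches $L_4$, so it is some $A_\tau$ or $U_j$. Every $c(x)$ is reached from $U_4$, so it is some $C_m$ or $L_j$. The only paths of length 2 between such nodes are those of (H1). Define $f(x)$ by
$$(a(x),b(x),c(x))=(A_{f(x)},B_{f(x)},C_{\kappa(f(x))}).$$
The node $A_\sigma$ reaches $B_\tau$ only if $\sigma\le\tau$, which gives (F1). For $j\le3$, the only $C_m$ reachable from $U_j$ is $C_2$, which gives (F2). The node $A_\tau$ reaches $L_j$ only if $\tau\in\hat Y_j$, which gives (F3). Finally, $A_\top$ does not reach $C_0$, which gives (F4). ◀

### 6.3 From fillings to examples

For the converse we must exclude all competing patterns, whatever their shape. Four examples suffice. For $j=1,\dots,4$, let $M_j$ be the expansion of $q_0$ in which $Z_i$, for $1\le i\le3$, has length 1 if $i<j$ and length $N+2$ otherwise. Thus, for all $0\le i\le4$,
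$$Z_i\text{ is short in }M_j\iff i<j.\tag{1}$$

▶ **Lemma 6.3.** *If there is a filling $f$ of size $N$, then $\Pi(M_1,M_2,M_3,M_4)$ embeds in $q_0$.*

**Proof.** We define an embedding $h$. If a tuple has a coordinate in the ground part, send it to its first such coordinate. No atom or link joins the ground part to the chain, so this preserves all labels, atoms, and links at these tuples. It also preserves the outputs.

The other tuples fall into *blocks* indexed by $\iota=(i_1,i_2,i_3,i_4)$, where the $j$-th coordinate ranges over zone $Z_{i_j}$ of $M_j$. Only links join different blocks. Let $\bar s$ and $\bar t$ be the tuples of $s$-nodes and $t$-nodes of a block. A block is *diagonal* if $\iota$ is constant. Any other block is *short* if all four factors are short, *long* if all are long, and *mixed* otherwise.

*Diagonal blocks.* We map block $(i,i,i,i)$ to $Z_i$. For $i=0,4$, use a projection. For $i=1,2,3$, the first factor is long and the fourth is short. If the fourth coordinate is a source, send the tuple to $s_i$ when its first coordinate is $s_i$, and to $e_i$ otherwise. If the fourth coordinate is a sink, send it to $d_i$ when its first coordinate is a successor of $s_i$, and to $t_i$ otherwise.

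In the first factor, a successor of $s_i$ is reachable only from $s_i$. So edge atoms go to $s_i\to d_i$ or $e_i\to t_i$, and reachability atoms go to one of these or to $s_i\Rightarrow t_i$. Every labeled tuple has the form $(v,v,v,v)$ and goes to $v$, and $\bar s$ goes to $s_i$.

*Short and long blocks.* By (1), a short block has $i_1=0$, and we project it to $Z_0'$. A long block has $i_4=4$. We project it to $Z_4'$, unless $\iota=(1,2,3,4)$.

*Mixed blocks.* If $\iota$ has no entry 0, choose two different entries $i,j$. Otherwise the block has no $\lambda$- or $\mu$-label, and we choose any distinct $i,j\ge1$. We map the block to $D_{ij}$. Send $\bar s$ to $s$ and $\bar t$ to $t$. Fix a short factor, and send every other tuple to $e$ or $d$ according to whether its coordinate in that factor is a source or a sink.

All atoms then lead from $\{s,e\}$ to $\{d,t\}$. They are preserved, because a long factor excludes an edge atom from $\bar s$ to $\bar t$. Tuples with a $\lambda$-label consist of sinks, and $\bar t$ lacks $\lambda_i$. Tuples with a $\mu$-label consist of sources, and $\bar s$ lacks $\mu_j$. Only $\bar t$ has $\mathit{end}$. So labels are preserved too.

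*The block $(1,2,3,4)$.* We map this block to $H$. In a zone of length $\ell$, give $d_i$ position 1 and $e_i$ position $\ell-1$, so that every edge increases the position by one. A tuple $v$ then has positions $(y;w)$, with $y\in\{0,\dots,N+2\}^3$ and $w\in\{0,1,2\}$. Let $[\,\cdot\,]$ replace each coordinate by the nearest number in $\{0,\dots,N\}$, and put $\tau=f([y-w\mathbf 1])$.

For $j\le3$, send the unique tuple labeled $\lambda_j$ to $L_j$, and the unique tuple labeled $\mu_j$ to $U_j$. The former is a sink with $w=2$ and $j$-th coordinate $d_j$. The latter is a source with $w=0$ and $j$-th coordinate $e_j$. For all other tuples, use the first applicable line:
$$h(v)=\begin{cases}
A_\tau&\text{if }w=0,\\
C_{\kappa(\tau)}&\text{if }w=2,\\
U_4&\text{if some }y_j=0,\\
L_4&\text{if some }y_j=N+2,\\
B_\tau&\text{otherwise.}
\end{cases}$$
The tuples labeled $\lambda_4,\mu_4,\mathit{end}$ go to $L_4,U_4,C_2$, and $\bar s$ goes to $A_\bot$.

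Consider an atom from $v$ to $v'$, with data $(y;w),\tau$ and $(y';w'),\tau'$. All four positions increase strictly. Hence $h(v)$ is an $A$-, $B$-, or $U$-node, and $h(v')$ is a $B$-, $C$-, or $L$-node. A pair $(U_j,L_i)$ is an edge by (H5). The other pairs involving $U$ or $L$ are edges as well:

- If $h(v)=U_4$, then $w=1$ and $w'=2$, so $h(v')$ is some $C_m$. Apply (H5).
- If $h(v')=L_4$, then $w'=1$ and $w=0$, so $h(v)=A_\tau$. Apply (H4).
- If $h(v)=U_j$ with $j\le3$, then $y_j'=N+2$. So $w'=2$ and $\tau'=\top$. Apply (H5).
- If $h(v')=L_j$ with $j\le3$, then $y_j=0$. So $w=0$ and $\tau\in\hat Y_j$. Apply (H4).

It remains to consider pairs of $A$-, $B$-, and $C$-nodes. For an edge atom, $y-w\mathbf 1=y'-w'\mathbf 1$, so $\tau=\tau'$ and (H1) applies. For a reachability atom with $w'=w+1$, we have $y-w\mathbf 1\le y'-w'\mathbf 1$. So $\tau\le\tau'$, and (H1) or (H2) applies. Finally, let $w=0$ and $w'=2$. Then $[y]\le[y'-2\cdot\mathbf 1]+\mathbf 1$. If $\tau'=\bot$, conditions (F1), (F2), and (F4) give $\tau\ne\top$. So (H3) applies.

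*Links.* A link leads from $\bar s$ in a block $\iota$ to $\bar s$ in the block $\iota'$ obtained by increasing every entry by one. If one of these blocks is diagonal, so is the other, and the link is preserved. Otherwise, by (1), $\iota$ is not long and $\iota'$ is not short. Also by (1), $\iota$ is short and $\iota'$ is long exactly when $\iota'=(1,2,3,4)$. That link goes to $s_0'\leadsto A_\bot$. Every other link goes from $s_0'$ to a decoy, between decoys, or from a decoy to $s_4'$. All these links exist. ◀

## 7 Undecidability of characterizability

To finish, we express links by ordinary edges while keeping the embedding of the product. We use three properties of $q_0$. Links join sources. Reachability atoms start at sources. The $\mu$-labels occur only on sources, and the other labels only on non-sources.

The pattern $q$ is obtained from $q_0$ as follows.

1. For each non-source $v$, add an unlabeled *twin* $v^\circ$ with an edge to every successor of $v$.
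2. Replace each link $v\leadsto v'$ by $v\to g\to g'\leftarrow v'$, where $g$ and $g'$ are fresh nodes with the new labels $\mathit{tail}$ and $\mathit{head}$.
3. Add a node $\omega$ with a loop and with edges to and from all nodes $g,g'$. Add an edge to $\omega$ from each source of $q_0$ and from each twin.

The outputs of $q$ are those of $q_0$, their twins, and $\omega$. Their number is a constant $k$. The pattern $q$ is acyclic, because links were subdivided and each non-output twin has at most one non-output neighbor.

Each expansion $M$ of $q_0$ corresponds to an expansion $M'$ of $q$. Call the nodes of $M$ and the twins *inner*, and the other nodes of $M'$ *outer*. No edge leads from an outer to an inner node. An inner node reaches an outer one only if it is a source. *Folding* each twin $v^\circ$ to $v$ preserves edges and paths between inner nodes.

Let $p_N'$ be $p_N$ with its link replaced as in step 2.

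▶ **Lemma 7.1.**

1. *$M'$ satisfies $p_N'$ iff $M$ satisfies $p_N$.*
2. *If $\Pi(M_1,\dots,M_4)$ embeds in $q_0$, then $\Pi(M_1',\dots,M_4')$ embeds in $q$.*

**Proof.** (1) An embedding of $p_N$ extends to $p_N'$. Conversely, in an embedding of $p_N'$ the variables $z',z'',l_j,u_j$ are inner because of their labels. So are $z$, $a(x)$, and $b(x)$, which reach them. Since $b(x)$ is not a source, $c(x)$ is inner too. The labels $\mathit{tail}$ and $\mathit{head}$ force $z$ and $a(\mathbf 0)$ to be the ends of a link. Folding gives an embedding of $p_N$.

(2) Let $h$ be the given embedding. Call a tuple *inner* if all its coordinates are inner. For an inner tuple $v$, fold it and apply $h$. If $v$ has a source coordinate and the result is a non-source, replace the result by its twin. This defines $h'(v)$.

A tuple of four $\mathit{tail}$ nodes names four links, which form a link of the product. Send it to the $\mathit{tail}$ node of the image of that link under $h$. Treat tuples of four $\mathit{head}$ nodes likewise. Send all remaining tuples to $\omega$.

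Outputs are preserved. Labels are preserved, because a labeled inner tuple with a source coordinate has only $\mu$-labels, so $h$ already maps it to a source. There are three kinds of atoms.

- *Between inner tuples.* The second tuple has no source coordinate, so $h'$ agrees with $h$ on it. The folded atom is preserved by $h$, and a twin has the same inner successors as its original.
- *From an inner tuple to a non-inner one.* The first tuple has a source coordinate, so its image is a source. This source has an edge to $\omega$ and reaches every outer node. An edge atom into a tuple of $\mathit{tail}$ or $\mathit{head}$ nodes starts at the corresponding end of its link, so it is preserved as well.
- *Between non-inner tuples.* The outer nodes are strongly connected, and $\omega$ has edges to and from all of them. An edge atom with neither image equal to $\omega$ joins the $\mathit{tail}$ and $\mathit{head}$ tuples of one link. ◀

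We can now compare $q$ with the loop instance.

Suppose the instance is contractible. By Lemmas 5.3, 6.3, and 7.1, the product of $M_1',\dots,M_4'$ embeds in $q$ for some $N$. By Lemmas 3.2 and 3.3, these four positive examples and finitely many negative ones characterize $q$.

Conversely, suppose $q$ is characterized by a set whose positive examples have at most $N$ nodes. By Lemmas 6.1 and 7.1, all of them satisfy $p_N'$. So $q\wedge p_N'$ is consistent with the set, and $q\subseteq p_N'$. Lemmas 7.1 and 6.2 give a filling of size $N$, and the instance is contractible by Lemma 5.3.

Together with Lemma 5.1, this proves the main result.

▶ **Theorem 7.2.** *There is a constant $k$ such that it is undecidable whether a pattern of arity $k$ is characterizable among patterns. This holds even for acyclic patterns with one edge label, eleven node labels, and three reachability atoms.*

The existence of a filling of a given size is decidable, and positive examples with at most $N$ nodes gave a filling of size $N$. A computable bound on the examples would therefore decide contractibility.

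▶ **Corollary 7.3.** *No computable function of the size of a characterizable pattern bounds the size of the positive examples needed to characterize it. This remains true for the patterns of Theorem 7.2 that need only four positive examples.*

The outputs served only to make $q$ acyclic, which was needed only for the negative examples. Dropping them shows that the existence of an analogue of the containment characterizing trees of [20] is undecidable already for Boolean patterns.

▶ **Corollary 7.4.** *It is undecidable whether a Boolean pattern $q$ has finitely many models such that every pattern satisfied by all of them contains $q$.*

## 8 Conclusions and future work

Twig queries are always characterizable, and characterizable conjunctive queries are recognized by their cores. For graph patterns, which combine the features of both, characterizability is undecidable and the examples can be uncomputably large. Decidability returns for Boolean patterns over one edge label, where recursion survives only in flat components. It also returns for the class of all CRPQs, where no unbounded query is characterizable.

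**Future work.** The arity $k$ depends on a group with an undecidable word problem, and we have not tried to minimize it. Unary and binary patterns remain open, as do Boolean patterns with several edge labels. All our paths have positive length, and patterns with reflexive reachability need a separate analysis. It would also be useful to find a broad syntactic class of graph patterns with polynomially small characterizing sets, as anchored queries provide for twigs.
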